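\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[comma,authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\hel}{\mathrm{d}^2}
\newcommand{\thel}{\mathrm{d}^{2\otimes n}}
\newcommand{\tkl}{\mathrm{KL}^{\otimes n}}
\newcommand{\jtkl}{\mathrm{JKL}_\rho^{\otimes n}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm{F}}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
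\newtheorem{lem}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Spurious clusters and slow rates for model selection in\\ block-diagonal mixture of polynomial experts models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block-diagonal localized mixture of polynomial experts (BLoMPE) models are designed to find clusters in high-dimensional regression data, together with a network of predictors in each cluster. Nguyen, Chamroukhi, Nguyen and Forbes proved an oracle inequality for penalized maximum likelihood in these models. We establish limits on that guarantee in well-specified examples with a single cluster.
Suppose that the $D$ predictors follow one Gaussian linear regression, whose residual correlations are of order $D^{-1/2}$ on the edges of a bounded-degree expander and vanish elsewhere. Allow all block structures and up to $D$ components, let the penalty per parameter be a large constant times $\ln n$, and let $CD\ln n\le n\le cD^3/\ln n$. With high probability, the selected number of clusters is of order $\sqrt{n/(D\ln n)}$, and the loss is of order $\sqrt{D\ln n/n}$. This loss matches the oracle bound, and is the square root of the usual rate for sparse covariance estimation.
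In explicit ranges of $n$, we also find the exact order of the loss for grids, for the cycle and for weaker correlations. We further show that restricting the search to nested block structures can cost a factor of order $D$. The main tool is a Hellinger lower bound for mixtures of block-diagonal Gaussians with arbitrary means and weights.
\end{abstract}

\tableofcontents

\section{Introduction}

Mixture of experts (MoE) models \citep{jacobs1991} describe a conditional density by combining simple regressions with input-dependent weights. For a response of low dimension $L$ and a predictor of high dimension $D$, \citet{deleforge2015} fit such a model to the inverse regression, using Gaussian gates. \citet{devijver2017} give each expert a block-diagonal covariance matrix with its own partition of the predictors. In their application, the experts are read as subpopulations and the partitions as the gene networks of those subpopulations.

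\citet{nguyen2021} extend this construction to polynomial means, which yields the block-diagonal localized mixture of polynomial experts (BLoMPE) model. Their Theorem~3.1 bounds the risk of the penalized maximum likelihood estimator (PMLE) by the best sum of bias and penalty over a random subcollection of models. Their Remark~3.2 presents this bound as a way to choose the number of components, and to decide between a few complex experts and many simple ones.

In this paper, we ask whether that result can be strengthened in three ways. Can it deliver the sparse rate when the predictors interact through a sparse connected graph? Can it be complemented by a guarantee that the selected clusters are real? Can the comparison be extended from a nested subcollection to the whole collection? We answer all three questions negatively. Our examples are single Gaussian regressions that belong to the collection.

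The examples rest on the freedom of each expert to choose its own partition. A partition into small blocks must cut some edges of the graph, and a single expert then has a bias comparable to the sum of the squared correlations that are cut. Several experts can share out the edges so that their covariance matrices \emph{average} to the true one. The first-order error then cancels. When correlations are weak, this is much cheaper than one large block, so the criterion prefers it. We prove that the remaining second-order error cannot be removed, and this determines what the criterion selects.

Earlier work on the number of components concerns other situations. For a fixed true mixture, suitably penalized likelihood is consistent for the order \citep{keribin2000,gassiat2013}, and \citet{gassiat2026} give minimax results for separated location mixtures. When the component family is misspecified, the posterior number of components diverges \citep{cai2021}. Here the family is correctly specified, the results are non-asymptotic, and the number of spurious clusters is determined up to constants. Minimax lower bounds are given by \citet{devijver2018} for a single block-diagonal Gaussian and by \citet{ghosh2026} for MoE regression. They concern the estimation error within a given model, whereas we need the bias of every model of a given dimension.

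Several ingredients of our proofs are classical. Approximation of mixtures at rate $1/K$, and the resulting square-root upper bounds on the risk, go back to \citet{li2000}. Our construction uses the sampling idea of Maurey \citep{pisier1981}. The first-order cancellation is the one behind the slow rates of \citet{chen1995} for overfitted mixtures. Hermite moments have been used to compare Gaussian location mixtures by \citet{wu2020} and \citet{doss2023}, with constants depending on the number of components; see also \citet{ma2024} on best approximation by location mixtures. Decompositions into product measures, where the partition is fixed, are studied by \citet{wyner1975} and \citet{austin2020}. What we add is a lower bound for mixtures of covariance matrices that has the right dependence on the number of distinct partitions.

Our main contribution is Theorem~\ref{thm:main}. For weak correlations on bounded-degree graphs of isoperimetric dimension at least two, or on the cycle, it gives the exact order of the oracle bound, of the loss and of the selected dimension. Above dimension two it also gives the order of the selected number of clusters. It requires a penalty comparable to the dimension, with at least a large constant times $\ln n$ per parameter, and a sample size in an explicit range. Theorem~\ref{thm:nested} gives the cost of nested subcollections on expanders.

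Section~\ref{sec:framework} fixes the models and the examples, and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} derives them from a general lower bound for Gaussian mixtures. The lemmas are proved in Appendix~\ref{sec:appendix}.

\section{Notation and framework}\label{sec:framework}

We observe independent pairs $(X_i,Y_i)\in\R^D\times[0,1]^L$, $i\in[n]=\{1,\dots,n\}$, with $n\ge D\ge2$. Given $Y_i=y$, the vector $X_i$ has density $s_0(\cdot|y)$. The laws of the $Y_i$ are arbitrary, and may be point masses. We write $\Phi_D(\cdot;\mu,\Sigma)$ for the Gaussian density, $\|\cdot\|$ for the operator norm, and $\fro{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product of matrices or tensors.

\subsection{BLoMPE models}

A model is indexed by $\bfm=(K,d,(B_k)_{k\in[K]})$, where each $B_k$ is a partition of $[D]$. The set $S_\bfm$ consists of the conditional densities
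\begin{equation}\label{eq:model}
t(x|y)=\sum_{k=1}^K\frac{\pi_k\Phi_L(y;\mathbf{c}_k,\Gamma_k)}{\sum_{j=1}^K\pi_j\Phi_L(y;\mathbf{c}_j,\Gamma_j)}\,\Phi_D\big(x;\upsilon_k(y),\Sigma_k\big).
\end{equation}
Each coordinate of $\upsilon_k$ is a polynomial of degree at most $d$ with coefficients in $[-T_\Upsilon,T_\Upsilon]$. The matrix $\Sigma_k$ is block-diagonal for $B_k$, meaning that its entries vanish between different blocks. Moreover $\sum_k\pi_k=1$ and
\[
\pi_k\ge 1/n,\qquad\|\mathbf{c}_k\|_\infty\le A_c,\qquad a_\Gamma I\preceq\Gamma_k\preceq A_\Gamma I,\qquad\lambda_mI\preceq\Sigma_k\preceq\lambda_MI .
\]
The dimension $L$ and the positive bounds $T_\Upsilon,A_c,a_\Gamma\le A_\Gamma,\lambda_m,\lambda_M$ are fixed, with $\lambda_m\le1/2$ and $\lambda_M\ge2$. These are the models of \citet{nguyen2021}. We set the floor on the weights to $1/n$ because a fixed floor would bound $K$.

\subsection{Graph-structured Gaussian regressions}

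Our examples have a single cluster:
\begin{equation}\label{eq:truth}
s_0(x|y)=\Phi_D\big(x;\upsilon_0(y),\Sigma_0\big),\qquad\Sigma_0=I+\Theta,
\end{equation}
where $\upsilon_0$ is affine with coefficients in $[-T_\Upsilon,T_\Upsilon]$. Fix an integer $r\ge2$, a number $\iota>0$ and $q\in[1,\infty]$.

\begin{assumption}[G$_q$]\label{ass:G}
There are a graph $G$ on $[D]$ of maximum degree at most $r$ and a number $\theta>0$ such that:
\begin{enumerate}
\item $\Theta$ is symmetric, $\theta/2\le|\Theta_{ij}|\le\theta$ on the edges of $G$, and all other entries are zero;
\item the signal strength $\Lambda:=D\theta^2$ is at most $1$;
\item at least $\iota|J|^{1-1/q}$ edges leave each set $J\subset[D]$ with $1\le|J|\le D/2$.
\end{enumerate}
\end{assumption}

The parameter $q$ is an isoperimetric dimension. Expanders have $q=\infty$, the cubic grid of dimension $q$ satisfies the third condition with that value of $q$ \citep{bollobas1991}, and the cycle has $q=1$. Note that $\|\Theta\|\le r\theta\le r/\sqrt D$.

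Throughout, $c$ and $C$, with or without indices, and $\kappa_0,\kappa_1$ denote positive constants. They depend only on $L$, the fixed parameter bounds, $(r,\iota,q)$ and the number $A_{\mathrm{pen}}$ in \eqref{eq:pen} below. Unindexed constants may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Collection of BLoMPE models}

The collection $\cM$ contains all indices with $K\in[K_{\max}]$ and $d\in[d_{\max}]$, where $D\le K_{\max}\le n$ and $1\le d_{\max}\le n$. For $D\ge4r^2$, the density \eqref{eq:truth} lies in the model with one expert and one block. The number of free parameters is
\[
\dim(S_\bfm)=K-1+\frac{KL(L+3)}2+KD\binom{d+L}{L}+\sum_{k=1}^K\sum_{b\in B_k}\frac{|b|(|b|+1)}2 .
\]
Let $\nu(B)=D^{-1}\sum_{b\in B}|b|^2\ge1$ be the average size of the block containing a variable. Then
\begin{equation}\label{eq:dim}
\dim(S_\bfm)\ge\max\Big\{KD,\ \frac D2\sum_k\nu(B_k)\Big\},\qquad \dim(S_\bfm)\le CD\sum_k\nu(B_k)\quad\text{if }d=1 .
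\end{equation}
There are at most $D^D$ partitions, so at most $n^{N+2}$ models have dimension $N$. Hence
\begin{equation}\label{eq:kraft}
\sum_{\bfm\in\cM}e^{-\xi_\bfm}\le\frac1n\qquad\text{for }\xi_\bfm=3\dim(S_\bfm)\ln n .
\end{equation}

Two partitions are \emph{nested} if one refines the other. A subcollection $\widetilde\cM\subset\cM$ is \emph{nested} if, in each of its models, $B_1,\dots,B_K$ are pairwise nested. This holds whenever all partitions come from one hierarchical clustering of the variables. Examples are the thresholding path of a sample covariance matrix \citep{devijver2018} and, equivalently, the connected components along a graphical lasso path \citep{mazumder2012}.

\subsection{Penalized maximum likelihood estimator and losses}

For nonnegative integrable functions, put $\hel(s,t)=\int(\sqrt s-\sqrt t)^2$. For densities, put $\mathrm{KL}(s,t)=\int s\ln(s/t)$ and $\chi^2(s,t)=\int s^2/t-1$, so that $\hel\le\mathrm{KL}\le\chi^2$. For $\rho\in(0,1)$, put $\mathrm{JKL}_\rho(s,t)=\rho^{-1}\mathrm{KL}(s,(1-\rho)s+\rho t)$. The superscript $\otimes n$ denotes the tensorized loss, for example
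\[
\thel(s,t)=\frac1n\sum_{i=1}^n\E\,\hel\big(s(\cdot|Y_i),t(\cdot|Y_i)\big).
\]
We have $C_\rho\thel\le\jtkl\le(1-\rho)^{-1}\thel$, where $C_\rho>0$ depends only on $\rho$. The first inequality is Proposition~1 of \citet{cohen2011}. The second follows from $\mathrm{KL}\le\chi^2$ and $\rho(1-\rho)(\sqrt s+\sqrt t)^2\le(1-\rho)s+\rho t$. All our statements about $\thel$ therefore hold for $\jtkl$, with constants that also depend on $\rho$.

We consider penalties of \emph{level} $\ell$, that is,
\begin{equation}\label{eq:pen}
\ell\dim(S_\bfm)\le\pen(\bfm)\le A_{\mathrm{pen}}\,\ell\dim(S_\bfm)\qquad\text{for all }\bfm\in\cM .
\end{equation}
Here $A_{\mathrm{pen}}\ge1$ is fixed and $\ell$ may depend on $n$ and $D$. A PMLE on a possibly random $\widetilde\cM\subset\cM$ is a pair $(\widehat\bfm,\widehat s)$ that minimizes
\[
-\sum_{i=1}^n\ln t(X_i|Y_i)+\pen(\bfm),\qquad\bfm\in\widetilde\cM,\ t\in S_\bfm,
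\]
up to an additive error of at most $2$. Its number of components is $\widehat K$. The \emph{oracle value} is
\[
\cO(\widetilde\cM)=\inf_{\bfm\in\widetilde\cM}\Big(\inf_{t\in S_\bfm}\tkl(s_0,t)+2\frac{\pen(\bfm)}n\Big).
\]
\citet[Theorem~3.1]{nguyen2021} bound $\E\,\jtkl(s_0,\widehat s)$ by a multiple of $\E\,\cO(\widetilde\cM)$ plus a remainder. They assume that each model contains a near-best approximation that is at least $e^{-\tau}s_0$, and they require $\pen(\bfm)\ge\kappa[(\mathfrak C+\ln n)\dim(S_\bfm)+(1\vee\tau)\xi_\bfm]$ for a large $\kappa$ and an entropy constant $\mathfrak C$. With the weights \eqref{eq:kraft}, this threshold is itself of the form \eqref{eq:pen}.

\section{Main results on the limits of the oracle inequality}\label{sec:main}

The first theorem describes the PMLE on the whole collection.

\begin{theorem}[Loss and selected model]\label{thm:main}
Let $s_0$ be given by \eqref{eq:truth} under Assumption~\ref{ass:G}. Suppose either that $q\in[2,\infty]$, and put $p=1$, or that $G$ is the cycle and $q=1$, and put $p=2$. There are constants $\kappa_0,C_0,c_0$ for which the following holds. Let the penalty satisfy \eqref{eq:pen} with $\ell\ge\kappa_0\ln n$, and assume that
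\begin{equation}\label{eq:range}
u:=\Big(\frac{n\Lambda^2}{\ell D}\Big)^{1/(1+p)}\quad\text{satisfies}\quad u\ge C_0\quad\text{and}\quad u^{1+1/q}\ln n\le c_0D .
\end{equation}
Then
\[
\cO(\cM)\asymp\frac{\Lambda^2}{u^p}=
\begin{cases}\Lambda\sqrt{\ell D/n}&\text{if }q\ge2,\\ (\Lambda\ell D/n)^{2/3}&\text{for the cycle.}\end{cases}
\]
Moreover, with probability at least $1-2/n$, every PMLE on $\cM$ has the following properties.
\begin{enumerate}
\item[(i)] $\thel(s_0,\widehat s)\asymp\Lambda^2/u^p$, $\dim(S_{\widehat\bfm})\asymp Du$ and $\widehat K\ge2$.
\item[(ii)] If $q>2$, then $\widehat K\asymp u$, and at least $cu$ of the selected partitions are pairwise non-nested.
\item[(iii)] For the cycle, some selected partition $B$ has $\nu(B)\ge cu$. Thus one expert holds a constant fraction of all the parameters.
\end{enumerate}
\end{theorem}

For an expander with $\Lambda=1$ and $\ell=\kappa_0\ln n$, condition \eqref{eq:range} reads $CD\ln n\le n\le cD^3/\ln n$, and
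\begin{equation}\label{eq:headline}
\widehat K\asymp\sqrt{\frac n{D\ln n}},\qquad\thel(s_0,\widehat s)\asymp\cO(\cM)\asymp\sqrt{\frac{D\ln n}n}.
\end{equation}
A homogeneous population can therefore be split into as many as $cD/\ln D$ clusters with different networks.

One could try to prevent this by using only nested partitions. The second theorem gives the price of doing so.

\begin{theorem}[Nested subcollections]\label{thm:nested}
Let $s_0$ be given by \eqref{eq:truth} under Assumption~\ref{ass:G} with $q=\infty$. There are constants $\kappa_0,C_0,c_0$ for which the following holds. Let the penalty satisfy \eqref{eq:pen} with $\ell\ge\kappa_0\ln n$, and let $D\ge C_0$ and $n\Lambda\le c_0\ell D^2$. Let $\widetilde\cM$ be any random nested subcollection that contains the model with $K=d=1$ and diagonal covariance. With probability at least $1-2/n$, every PMLE on $\widetilde\cM$ satisfies
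\[
\thel(s_0,\widehat s)\ge c\Lambda .
\]
If $n\ge\ell D^3$ and $\Lambda=c_0\ell D^2/n$, then on the same event $\thel(s_0,\widehat s)\ge cD\,\cO(\cM)$.
\end{theorem}

\begin{remark}[The examples are easy to estimate]\label{rem:easy}
Take a deterministic design. With probability at least $1-1/n$, least squares estimates $\upsilon_0$ with mean squared error at most $CD\ln n/n$ on the design, and the residual covariance matrix is entrywise within $z_n=C\sqrt{\ln n/n}$ of $\Sigma_0$. Thresholding it at $z_n$, as in \citet{bickel2008}, leaves at most $(r+1)D$ nonzero errors, each at most $2z_n$. The resulting Gaussian has loss at most $CD\ln n/n$, which is the square of the loss in \eqref{eq:headline}. Under \eqref{eq:range} we have $n\theta^2\ge\ell u^{1+p}$, so for large $C_0$ this procedure even recovers $G$. Since the PMLE attains its oracle value, no better analysis of the PMLE can close this gap.
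\end{remark}

\begin{remark}[Few complex or many simple experts]
In these examples the answer depends on the geometry of the graph. For $q>2$, many experts are necessary, and blocks of size two suffice to reach the oracle value. For the cycle, large blocks are necessary, and two experts suffice. See Lemma~\ref{lem:approx} for both constructions.

The factor $D$ in Theorem~\ref{thm:nested} is the largest possible ratio of oracle values for \eqref{eq:truth}, provided $\widetilde\cM$ contains the model with $K=d=1$ and one block. Indeed, in that case $\cO(\widetilde\cM)\le C\ell D^2/n$, while always $\cO(\cM)\ge\ell D/n$.
\end{remark}

\begin{remark}[Scope]
Our proofs do not use the domination assumption of \citet{nguyen2021}, but the examples can be made to satisfy it. Condition $s_0(\cdot|y)$ on a ball $|x-\upsilon_0(y)|^2\le C(D+\ln n)$ of probability at least $1-n^{-3}$. For bounded $d_{\max}$, every density in every model is then at least $e^{-\tau}s_0$, with $\tau$ of order $D+\ln n$. The law of the sample moves by at most $n^{-2}$ in total variation, and Hellinger distances move by at most $2n^{-3/2}$. So the conclusions of Theorem~\ref{thm:main} about the PMLE persist, with probability at least $1-3/n$.

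We do not treat levels below $\kappa_0\ln n$, such as those of AIC and BIC, or sample sizes outside \eqref{eq:range}. The list of \citet{devijver2017} uses one thresholding path for each estimated cluster, so it need not be nested. For that list, as for any other, Theorem~\ref{thm:main} bounds the oracle value from below, because $\cO(\widetilde\cM)\ge\cO(\cM)$. It does not describe the model selected from the list.
\end{remark}

\section{Proofs of the main results}\label{sec:proof}

\paragraph{Sketch of the proof}
Section~\ref{sec:general} bounds from below the distance between a Gaussian and a mixture of block-diagonal Gaussians. The test statistic is a Hermite polynomial of degree four built from the mixture itself. Its mean contains a term that can be negative, because the covariance matrices need not commute. We control that term by first discarding a few directions. In Section~\ref{sec:proofmain}, an explicit mixture and a deviation inequality bound the loss and the dimension of the PMLE from above. The lower bound then shows what structure a model needs in order to reach that loss within that dimension. Section~\ref{sec:proofnested} treats nested subcollections.

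\subsection{A lower bound for mixtures of block-diagonal Gaussians}\label{sec:general}

No graph structure is assumed in this subsection, and constants depend only on $\lambda_M$. Let $\Theta$ be symmetric with $\|\Theta\|\le a\le1/2$, and let $\Sigma_0=I+\Theta$. For a partition $B$, define
\[
\cut(B)=\sum_{\substack{i<j\text{ in different}\\ \text{blocks of }B}}\Theta_{ij}^2,\qquad\beta(B)=\min\{1,\cut(B)\}.
\]

\begin{theorem}\label{thm:lower}
Let $s=\Phi_D(\cdot;\mu_0,\Sigma_0)$ and $t=\sum_{k=1}^Kw_k\Phi_D(\cdot;\mu_k,\Sigma_k)$, with arbitrary mixture weights and means and with $0\prec\Sigma_k\preceq\lambda_MI$. Let $\cA$ be a set of at most $K$ partitions such that each $\Sigma_k$ is block-diagonal for some member of $\cA$. Assume that $\beta_*:=\min_{B\in\cA}\beta(B)>0$.
\begin{enumerate}
\item[(a)] If $\cA=\{B\}$ and $\cut(B)\ge8Ka^2$, then $\hel(s,t)\ge c\beta(B)$.
\item[(b)] There is a constant $C_*\ge12$ such that, if $\min_{B\in\cA}\cut(B)\ge C_*Ka^2\ln(2K/\beta_*)$, then
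\[
\hel(s,t)\ge c\min\Big\{\Big(\sum_{B\in\cA}\beta(B)^{-2}\Big)^{-1},\ \frac1{\ln^4(2K)}\Big\}.
\]
\end{enumerate}
\end{theorem}

We need the fact that the correlations cut by a partition remain visible after a few directions are removed. It is proved in Appendix~\ref{app:witness}.

\begin{lem}\label{lem:witness}
Let $B$ be a partition, and let $\mathcal E\subset\R^D$ be a subspace of codimension at most $\cut(B)/(8a^2)$. There are a union $J$ of blocks of $B$ and a matrix $M$ supported on $J\times J^c$, with all rows and columns in $\mathcal E$, such that $\langle M,\Theta\rangle=\fro M^2\ge\cut(B)/4$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By translation, assume $\mu_0=0$.

For (a), apply Lemma~\ref{lem:witness} with $\mathcal E=\{\mu_1,\dots,\mu_K\}^\perp$. Put $Z(x)=x^\top Mx$ and $v=\fro M^2$. Under component $k$ we have $Z=(x-\mu_k)^\top M(x-\mu_k)$, and $x_J$ is independent of $x_{J^c}$. So $Z$ has mean zero and second moment at most $\lambda_M^2v$. Under $s$, it has mean $v$ and variance at most $9v/4$. By the Cauchy--Schwarz inequality,
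\[
v^2=\Big(\int Z(s-t)\Big)^2\le2\,\hel(s,t)\int Z^2(s+t)\le2\,\hel(s,t)(v^2+Cv).
\]
Since $v\ge\cut(B)/4$, this proves (a).

For (b), put
\[
h=\Big(\sum_{B\in\cA}\beta(B)^{-2}\Big)^{-1/2}\in\big[\beta_*/\sqrt K,\,1\big],\qquad\varepsilon=\delta\min\{h,\ln^{-2}(2K)\},
\]
where $\delta\in(0,1/2]$ will be chosen depending only on $\lambda_M$. We suppose that $\hel(s,t)\le\varepsilon^2$ and derive a contradiction.

\paragraph{Step 1: Removal of the means.}
Use the variable $z=\Sigma_0^{-1/2}x$. Component $k$ then has covariance $I+\Delta_k\preceq2\lambda_MI$, where $\Delta_k=\Sigma_0^{-1/2}(\Sigma_k-\Sigma_0)\Sigma_0^{-1/2}$. Let $F_0$ be the orthogonal complement of the vectors $\Sigma_0^{-1/2}\mu_k$. For a subspace $F\subset F_0$, let $\Delta_k^F$ be the compression of $\Delta_k$ to $F$. The projection of $z$ on $F$ has the standard normal density $\phi$ under $s$. Under component $k$, it has the centered normal density $\phi_k$ with covariance $I+\Delta^F_k$.

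Assign each $k$ to one $B\in\cA$ for which $\Sigma_k$ is block-diagonal, and write $k\sim B$. Let $e_*=\min_{B\in\cA}\cut(B)/(8a^2)$. If $F$ has codimension at most $e_*$ in $\R^D$, there are matrices $U_B$ on $F$ such that
\begin{equation}\label{eq:witness}
\fro{U_B}=1,\qquad\langle U_B,\Delta_k^F\rangle^2\ge\beta(B)/9\quad\text{for all }k\sim B .
\end{equation}
To see this, take $M$ from Lemma~\ref{lem:witness} with $\mathcal E=\Sigma_0^{-1/2}F$, and put $U=\Sigma_0^{1/2}M\Sigma_0^{1/2}$. The rows and columns of $U$ lie in $F$, and $\fro U\le\frac32\fro M$. Moreover $\langle U,\Delta_k^F\rangle=\langle M,\Sigma_k-\Sigma_0\rangle=-\fro M^2$ for $k\sim B$. Normalizing $U$ gives \eqref{eq:witness}.

\paragraph{Step 2: Removal of distant components.}
Work on $F_0$ and let $\gamma=1/(4(1+2\lambda_M)^2)$. If $\sigma_j$ are the eigenvalues of $I+\Delta_k^{F_0}$, then
\[
\int\sqrt{\phi\phi_k}=\prod_j\Big(1-\frac{(\sigma_j-1)^2}{(\sigma_j+1)^2}\Big)^{1/4}\le\exp\big(-\gamma\fro{\Delta_k^{F_0}}^2\big).
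\]
Define
\[
R=\gamma^{-1}\ln(2K/\varepsilon^2)\ge1,\quad\cN=\{k:\fro{\Delta_k^{F_0}}^2\le R\},\quad t'=\sum_{k\in\cN}w_k\phi_k,\quad W=\sum_{k\in\cN}w_k .
\]
Marginalization does not decrease the affinity $\int\sqrt{st}$, and the square root is subadditive. Therefore $\int\sqrt{\phi t'}\ge1-\varepsilon^2/2-Ke^{-\gamma R}=1-\varepsilon^2$. It follows that $0\le\hel(\phi,t')\le W-1+2\varepsilon^2$, so
\begin{equation}\label{eq:trim}
W\ge1/2,\qquad\hel(\phi,t')\le2\varepsilon^2 .
\end{equation}
By marginalization, \eqref{eq:trim} also holds on every $F\subset F_0$. From now on, sums over components run over $\cN$.

\paragraph{Step 3: Choice of a subspace.}
Let $Q_F=\sum_kw_k(\Delta_k^F)^2$. We claim that some $F\subset F_0$ of codimension at most $e_*$ in $\R^D$ satisfies
\begin{equation}\label{eq:flat}
\|Q_F\|\le\frac{\tr Q_F}{4K}.
\end{equation}
Start from $F_0$. While \eqref{eq:flat} fails, replace $F$ by the orthogonal complement $F'$, within $F$, of a top eigenvector of $Q_F$. If $P$ is the projection on $F'$, then
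\[
\tr Q_{F'}\le\sum_kw_k\fro{\Delta_k^FP}^2=\tr Q_F-\|Q_F\|\le\Big(1-\frac1{4K}\Big)\tr Q_F .
\]
After $j$ replacements, the codimension is at most $K+j$ and the trace is at most $Re^{-j/(4K)}$.

Let $j_0=1+\lfloor4K\ln(18R/\beta_*)\rfloor$. Since $\varepsilon\ge c\delta\beta_*/\sqrt K$, we have $K+j_0\le C(\delta)K\ln(2K/\beta_*)$. This is at most $e_*$ if $C_*\ge8C(\delta)$. After $j_0$ replacements the trace would be below $\beta_*/18$, whereas \eqref{eq:witness} would make it at least $W\beta_*/9\ge\beta_*/18$. So the procedure stops earlier, which proves the claim. We fix the resulting $F$ and drop it from the notation.

\paragraph{Step 4: A quartic statistic.}
Put
\[
\cT=\sum_kw_k\,\Delta_k\otimes\Delta_k,\qquad V=\fro\cT^2=\sum_{k,l}w_kw_l\langle\Delta_k,\Delta_l\rangle^2,\qquad W_B=\sum_{k\sim B}w_k .
\]
All terms of $V$ are nonnegative, so we may keep only the pairs assigned to the same partition. Testing against $U_B\otimes U_B$ and applying the Cauchy--Schwarz inequality gives
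\begin{equation}\label{eq:Vlower}
V\ge\sum_{B\in\cA}\Big\lVert\sum_{k\sim B}w_k\,\Delta_k\otimes\Delta_k\Big\rVert_{\mathrm F}^2\ge\sum_{B\in\cA}\frac{W_B^2\beta(B)^2}{81}\ge\frac{W^2h^2}{81}\ge\Big(\frac h{18}\Big)^2 .
\end{equation}

Let $H_j$ be the symmetric Hermite tensors, defined by $e^{\omega^\top z-|\omega|^2/2}=\sum_j\langle H_j(z),\omega^{\otimes j}\rangle/j!$. Under $\phi$, for $j\ge1$ and any tensor $\mathcal S$ of order $j$, the variable $\langle\mathcal S,H_j\rangle$ has mean zero and second moment at most $j!\,\fro{\mathcal S}^2$. Our statistic is $Z=\langle\cT,H_4\rangle$.

Under $\phi_l$, write $z=\Omega\zeta$, with $\Omega=(I+\Delta_l)^{1/2}$ and $\zeta$ standard normal. The generating function factors as $e^{(\Omega\omega)^\top\zeta-|\Omega\omega|^2/2}\,e^{\omega^\top\Delta_l\omega/2}$. With $\Sym$ denoting symmetrization, this gives
\begin{equation}\label{eq:hermite}
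H_4(z)=\Sym\big[\Omega^{\otimes4}H_4(\zeta)+6\,(\Omega^{\otimes2}H_2(\zeta))\otimes\Delta_l+3\,\Delta_l\otimes\Delta_l\big].
\end{equation}
Only the last term has a nonzero mean. Since $|\tr((\Delta_k\Delta_l)^2)|\le\fro{\Delta_k\Delta_l}^2=\tr(\Delta_k^2\Delta_l^2)$, we obtain
\[
\int Zt'=\sum_{k,l}w_kw_l\Big[\langle\Delta_k,\Delta_l\rangle^2+2\tr\big((\Delta_k\Delta_l)^2\big)\Big]\ge V-2\tr(Q^2).
\]
By \eqref{eq:flat} and the Cauchy--Schwarz inequality,
\[
\tr(Q^2)\le\frac{(\tr Q)^2}{4K}\le\frac14\sum_kw_k^2\fro{\Delta_k}^4\le\frac V4 .
\]
Hence $\int Z(t'-\phi)\ge V/2$.

\paragraph{Step 5: Comparison with the Hellinger distance.}
For $l\in\cN$, we have $\|\Omega\|^2\le2\lambda_M$ and $\fro{\Delta_l}^2\le R$. So \eqref{eq:hermite} gives $\|Z\|_{L^2(\phi_l)}\le CR\sqrt V$. A polynomial of degree at most four in a Gaussian vector has $L^4$ norm at most $9$ times its $L^2$ norm \citep[Chapter~5]{janson1997}. Thus $\int Z^4(t'+\phi)\le CR^4V^2$.

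Put $f=\sqrt{t'}-\sqrt\phi$, so that $t'-\phi=2f\sqrt\phi+f^2$ and $f^2\le t'+\phi$. H\"older's inequality and \eqref{eq:trim} give
\[
\frac V2\le2\Big(\int Z^2\phi\Big)^{1/2}\Big(\int f^2\Big)^{1/2}+\Big(\int Z^4f^2\Big)^{1/4}\Big(\int f^2\Big)^{3/4}\le C\sqrt V\,\varepsilon\,(1+\sqrt\varepsilon R).
\]
Both $\sqrt\varepsilon\ln(2K)$ and $\sqrt\varepsilon\ln(1/\varepsilon)$ are at most $1$, so $\sqrt\varepsilon R\le3/\gamma$. Therefore $\sqrt V\le C\varepsilon\le C\delta h$, with $C$ independent of $\delta$. For small $\delta$ this contradicts \eqref{eq:Vlower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We use two lemmas, proved in Appendices~\ref{app:approx} and~\ref{app:basic}. Both concern \eqref{eq:truth} under Assumption~\ref{ass:G}, with $D$ larger than a constant.

\begin{lem}\label{lem:approx}
Let $1\le u\le D/(4r)$. There are $\bfm\in\cM$, with $\dim(S_\bfm)\le CDu$ and all blocks of size at most two, and $t\in S_\bfm$ such that
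\[
\sup_y\chi^2\big(s_0(\cdot|y),t(\cdot|y)\big)\le C\Lambda^2/u .
\]
If $G$ is the cycle, the bound $C\Lambda^2/u^2$ is achieved in a model with two experts and dimension at most $CDu$.
\end{lem}

\begin{lem}\label{lem:basic}
There is a constant $\kappa_0\ge1$ such that the following holds under \eqref{eq:pen} with $\ell\ge\kappa_0\ln n$. Fix $\bfm^\circ\in\cM$ and $t^\circ\in S_{\bfm^\circ}$. With probability at least $1-2/n$, every PMLE on every subcollection containing $\bfm^\circ$ satisfies
\[
n\,\thel(s_0,\widehat s)+\frac\ell2\dim(S_{\widehat\bfm})\le n\sup_y\chi^2\big(s_0(\cdot|y),t^\circ(\cdot|y)\big)+C\ell\dim(S_{\bfm^\circ}).
\]
\end{lem}

Condition \eqref{eq:range} forces $D$ to be large and $u\le c_0D$, so both lemmas apply. The constants $C_0$ and $c_0$ are fixed after all the other constants below. By the definition of $u$, we have $\Lambda^2u^{-p}=\ell Du/n$. Lemma~\ref{lem:approx} therefore gives $\cO(\cM)\le C\Lambda^2u^{-p}$. Combined with Lemma~\ref{lem:basic}, it gives a constant $C_1\ge1$ such that, with probability at least $1-2/n$,
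\begin{equation}\label{eq:upper}
\thel(s_0,\widehat s)\le C_1\Lambda^2u^{-p},\qquad\dim(S_{\widehat\bfm})\le C_1Du .
\end{equation}

Next, consider any $\bfm$ with $\dim(S_\bfm)\le C_1Du$. By \eqref{eq:dim}, $K\le C_1u$ and $\sum_k\nu(B_k)\le2C_1u$. For small $c_0$, every block has size at most $\sqrt{2C_1Du}\le D/2$. For any partition $B$ with blocks of size at most $D/2$, Assumption~\ref{ass:G} and Jensen's inequality give
\begin{equation}\label{eq:cut}
\cut(B)\ge\frac{\theta^2}4\cdot\frac\iota2\sum_{b\in B}|b|^{1-1/q}=\frac{\iota\Lambda}8\sum_{b\in B}\frac{|b|}D\,|b|^{-1/q}\ge\frac{\iota\Lambda}8\,\nu(B)^{-1/q}.
\end{equation}
As $\Lambda\le1$, it follows that $\beta(B)\ge c\Lambda\nu(B)^{-1/q}$.

Let $\cA$ be the set of distinct partitions among $B_1,\dots,B_K$ that do not strictly refine another one. Its members are pairwise non-nested, and every $B_k$ refines one of them. We apply Theorem~\ref{thm:lower} with $a=r\theta$, so that $a^2=r^2\Lambda/D$. We have $\beta_*\ge c\Lambda u^{-1/q}$. Also $\Lambda^2\ge1/n$ and $u\le n$, so $\ln(2K/\beta_*)\le C\ln n$. The hypothesis of part (b) thus follows from
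\[
c\Lambda u^{-1/q}\ge C\,\frac{u\Lambda\ln n}D,
\]
which holds by \eqref{eq:range} for small $c_0$. For each fixed $y$, the density \eqref{eq:model} is a mixture of the kind covered by that theorem. Averaging over the design gives, for every $t\in S_\bfm$,
\begin{equation}\label{eq:bias}
\thel(s_0,t)\ge c\min\Big\{\frac{\Lambda^2}{\sigma(\bfm)},\ \frac1{\ln^4(2C_1u)}\Big\},\qquad\sigma(\bfm):=\sum_{B\in\cA}\nu(B)^{2/q}.
\end{equation}

In both cases of the theorem, $\sigma(\bfm)\le(\sum_k\nu(B_k))^p\le(2C_1u)^p$. Since $\ln^4(2C_1u)\le Cu$ and $\Lambda\le1$, the right-hand side of \eqref{eq:bias} is at least $c\Lambda^2u^{-p}$. Every model of dimension larger than $C_1Du$ has $\pen(\bfm)/n\ge\ell Du/n=\Lambda^2u^{-p}$. This proves $\cO(\cM)\ge c\Lambda^2u^{-p}$.

We now work on the event \eqref{eq:upper}. The preceding bounds apply to $\widehat\bfm$, and give $\thel(s_0,\widehat s)\ge c\Lambda^2u^{-p}$. For large $C_0$, the quantity $c/\ln^4(2C_1u)$ in \eqref{eq:bias} exceeds $C_1u^{-p}$. Comparing \eqref{eq:upper} with \eqref{eq:bias} therefore forces
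\begin{equation}\label{eq:sigma}
\sigma(\widehat\bfm)\ge cu^p .
\end{equation}
In particular $\sum_k\nu(B_k)\ge cu$, so $\dim(S_{\widehat\bfm})\ge cDu$. If $\widehat K=1$, Theorem~\ref{thm:lower}(a) would apply, its hypothesis being weaker than that of (b). It would give $\thel(s_0,\widehat s)\ge c\Lambda u^{-1/q}$. As $1/q<p$, this contradicts \eqref{eq:upper} for large $C_0$. This proves (i).

If $q>2$, H\"older's inequality gives $\sigma(\widehat\bfm)\le|\cA|^{1-2/q}(2C_1u)^{2/q}$. By \eqref{eq:sigma}, $cu\le|\cA|\le\widehat K\le C_1u$, which is (ii). For the cycle, $\sigma(\widehat\bfm)\le2C_1u\max_k\nu(B_k)$, and \eqref{eq:sigma} gives (iii). \qed

\subsection{Proof of Theorem~\ref{thm:nested}}\label{sec:proofnested}

Apply Lemma~\ref{lem:basic} to the diagonal model, with $t^\circ(\cdot|y)=\Phi_D(\cdot;\upsilon_0(y),I)$. For every $y$, the $\chi^2$ divergence equals $\det(I-\Theta^2)^{-1/2}-1\le C\Lambda$. So, with probability at least $1-2/n$,
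\[
\dim(S_{\widehat\bfm})\le C(n\Lambda/\ell+D)\le C(c_0+1/C_0)D^2 .
\]
Choose $c_0\le1$ small and $C_0$ large. By \eqref{eq:dim}, all selected blocks then have size at most $D/2$, and $\widehat K\le\iota D/(64r^2)$.

The selected partitions are nested, so they all refine the coarsest one, $B$. With $a=r\theta$, inequality \eqref{eq:cut} gives $\cut(B)\ge\iota\Lambda/8\ge8\widehat Ka^2$. Theorem~\ref{thm:lower}(a), applied for each $y$, yields $\thel(s_0,\widehat s)\ge c\Lambda$.

Finally, let $n\ge\ell D^3$ and $\Lambda=c_0\ell D^2/n$. Then $\Lambda^2\le\ell D/n$. Lemma~\ref{lem:approx} with $u=1$ gives $\cO(\cM)\le C(\Lambda^2+\ell D/n)\le C\Lambda/D$, which proves the last assertion. \qed

\appendix
\section*{Appendix}
\section{Lemma proofs}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:witness}}\label{app:witness}

Put each block of $B$ in $J$ independently with probability $1/2$. Let $\Theta'$ agree with $\Theta$ on $J\times J^c$ and vanish elsewhere. Then $\E\fro{\Theta'}^2=\cut(B)/2$, so we can fix $J$ with $\fro{\Theta'}^2\ge\cut(B)/2$.

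Let $e$ be the codimension of $\mathcal E$. Let $P_1$ and $P_2$ be the orthogonal projections on $\mathcal E\cap\R^J$ and $\mathcal E\cap\R^{J^c}$. These spaces have codimension at most $e$ in $\R^J$ and $\R^{J^c}$, respectively. Put $M=P_1\Theta'P_2=P_1\Theta P_2$. It has the required support, rows and columns, and $\langle M,\Theta\rangle=\fro M^2$. Since $\|\Theta'\|\le a$, each projection lowers the squared Frobenius norm by at most $ea^2$. Hence $\fro M^2\ge\cut(B)/2-2ea^2\ge\cut(B)/4$. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

We first quantify the cancellation that occurs when the covariance matrices average to $\Sigma_0$.

\begin{lem}\label{lem:cancel}
Let $\frac12I\preceq\Sigma_0\preceq\frac32I$. Let $E_1,\dots,E_K$ be symmetric matrices with $\sum_kE_k=0$, $\|E_k\|\le a\le1/12$ and $\fro{E_k}^2\le v\le v_0$. Put $s=\Phi_D(\cdot;\mu,\Sigma_0)$ and $t=K^{-1}\sum_k\Phi_D(\cdot;\mu,\Sigma_0+E_k)$. Then, with a constant depending only on $v_0$,
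\[
\chi^2(s,t)\le C\Big(a^2v+\frac1{K^2}\sum_{k,l}\big\langle\Sigma_0^{-1}E_k\Sigma_0^{-1},E_l\big\rangle^2\Big).
\]
\end{lem}

\begin{proof}
Let $\Delta_k=\Sigma_0^{-1/2}E_k\Sigma_0^{-1/2}$, so that $\|\Delta_k\|\le2a\le1/6$ and $\fro{\Delta_k}^2\le4v$. Let $f_\Delta$ be the density of $N(0,I+\Delta)$ with respect to $N(0,I)$. Expectations and $L^2$ and $L^4$ norms below refer to $N(0,I)$. With $f=K^{-1}\sum_kf_{\Delta_k}$,
\[
\chi^2(s,t)=\E\frac{(f-1)^2}f\le\|f-1\|_4^2\,\|1/f\|_2 .
\]
If $\delta_j$ are the eigenvalues of $\Delta_k$, then $\E f_{\Delta_k}^{-2}=\prod_j(1+\delta_j)^{3/2}(1+3\delta_j)^{-1/2}\le e^{Cv}$. By convexity, $\|1/f\|_2\le C$.

Let $\widetilde f=K^{-1}\sum_kf_{3\Delta_k}$. The Ornstein--Uhlenbeck operator with correlation $1/\sqrt3$ maps $f_{3\Delta}$ to $f_\Delta$, and it is a contraction from $L^2$ to $L^4$ \citep{nelson1973}. Together with the Gaussian integral $\E f_\Delta f_{\Delta'}=\det(I-\Delta\Delta')^{-1/2}$, this gives
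\[
\|f-1\|_4^2\le\|\widetilde f-1\|_2^2=\frac1{K^2}\sum_{k,l}\big[\det(I-A_{kl})^{-1/2}-1\big],\qquad A_{kl}=9\Delta_k\Delta_l .
\]
Here $\|A_{kl}\|\le1/4$, $|\tr A_{kl}|\le36v$ and $\fro{A_{kl}}^2\le Ca^2v$. Expand the logarithm of the determinant, using $|\tr A^j|\le\|A\|^{j-2}\fro A^2$ for $j\ge2$. The resulting exponent is bounded, so
\[
\det(I-A_{kl})^{-1/2}-1\le\tfrac12\tr A_{kl}+C\big((\tr A_{kl})^2+a^2v\big).
\]
The linear terms sum to zero, and $\tr A_{kl}=9\langle\Sigma_0^{-1}E_k\Sigma_0^{-1},E_l\rangle$.
\end{proof}

In both constructions below, all experts have mean $\upsilon_0$ and identical gate parameters, so each gate equals $1/K$. All covariance matrices are within $C\theta\le C/\sqrt D$ of $I$ in operator norm. For large $D$, the eigenvalue constraints and the operator norm conditions of Lemma~\ref{lem:cancel} are therefore met. For a set $\mathcal C$ of edges, $\Theta_{\mathcal C}$ denotes the matrix that agrees with $\Theta$ on $\mathcal C$ and vanishes elsewhere.

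\paragraph{Step 1: A random edge coloring with short-range dependence.}
Let $k_0=2r-1$. Each edge is adjacent to at most $k_0-1$ others, so a greedy procedure splits the edges into $k_0$ matchings. Visit these matchings in a fixed order. Each edge of the current matching uses its own independent random seed to pick a color uniformly among those in $[k_0]$ not yet used by adjacent edges.

The result is a proper coloring. Its law is invariant under permutations of the colors, so each edge has a uniform color. The color of an edge depends only on the seeds within distance $k_0$ in the line graph. It is therefore independent of the color of any edge at distance more than $2k_0$, and at most $C$ edges are closer than that.

\paragraph{Step 2: Blocks of size two.}
Take $N=\lceil u\rceil$ independent colorings. Let $\mathcal C_{j,\alpha}$ be the matching formed by the edges of color $\alpha$ in coloring $j$. We use $K=k_0N\le4ru\le D$ experts, with covariance matrices
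\[
I+k_0\Theta_{\mathcal C_{j,\alpha}}=\Sigma_0+E_{j,\alpha},\qquad E_{j,\alpha}=k_0\Theta_{\mathcal C_{j,\alpha}}-\Theta .
\]
Their blocks have size at most two, so the dimension is at most $CDu$ by \eqref{eq:dim}. Also $\sum_\alpha E_{j,\alpha}=0$, $\|E_{j,\alpha}\|\le3r\theta$ and $\fro{E_{j,\alpha}}^2\le C\Lambda$.

For a fixed symmetric matrix $M$,
\[
\langle M,E_{j,\alpha}\rangle=2\sum_{\text{edges }e}M_e\Theta_e\big(k_0\mathbf 1\{e\in\mathcal C_{j,\alpha}\}-1\big).
\]
By Step~1, the random factors are bounded and centered, and each is correlated with at most $C$ others. Thus $\E\langle M,E_{j,\alpha}\rangle^2\le C\theta^2\fro M^2$.

Now consider the double sum in Lemma~\ref{lem:cancel}. A term involving two different colorings has expectation at most $C\theta^2\Lambda=C\Lambda^2/D$, as we see by conditioning on one of them. The remaining terms form a fraction $1/N$ of the total, and each is at most $C\Lambda^2$. Finally, $a^2v\le C\Lambda^2/D$. Some realization of the colorings therefore gives $\chi^2\le C\Lambda^2(1/N+1/D)\le C\Lambda^2/u$, for all $y$.

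\paragraph{Step 3: The cycle.}
Number the edges $e_1,\dots,e_D$ along the cycle and let $b=\lceil u\rceil+1$. The sets $\mathcal C_1=\{e_{jb}:1\le j\le D/b\}$ and $\mathcal C_2=\{e_{jb-1}:1\le j\le D/b\}$ are disjoint. Removing either one leaves arcs with fewer than $2b$ vertices.

Take $E_1=\Theta_{\mathcal C_2}-\Theta_{\mathcal C_1}$ and $E_2=-E_1$. Then $\Sigma_0+E_k$ vanishes on $\mathcal C_k$, so it is block-diagonal for the corresponding arcs, and the dimension is at most $CDu$. Lemma~\ref{lem:cancel}, with $a=2\theta$ and $v=4\Lambda/b$, gives $\chi^2\le C(\Lambda^2/(Db)+\Lambda^2/b^2)\le C\Lambda^2/u^2$. \qed

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

We use the affinity argument of \citet{barron1991} on a finite net.

\paragraph{Step 1: Construction of a net.}
Fix $\bfm$ and let $N=\dim(S_\bfm)$. The parameters of $S_\bfm$ form a convex subset of $[-C,C]^{N+1}$. Consider $\ln\pi_k$, $\ln\Phi_L(y;\mathbf c_k,\Gamma_k)$ and $\ln\Phi_D(x;\upsilon_k(y),\Sigma_k)$ as functions of the parameters. Each is Lipschitz for the supremum norm, with constant at most $n^C(1+|x|^2)$. This holds because $\pi_k\ge1/n$, $D\le n$, $d\le n$, and all eigenvalues are bounded below.

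The function $\ln t(x|y)$ is a difference of two log-sum-exp expressions in sums of these functions, so it satisfies a bound of the same form. Divide the cube into cells of side $n^{-C'}$ and pick a parameter in each cell that contains one. For large $C'$, this gives a set $\mathcal R_\bfm\subset S_\bfm$ with $\ln|\mathcal R_\bfm|\le CN\ln n$, such that each $t\in S_\bfm$ has a representative $t'\in\mathcal R_\bfm$ with
\[
|\ln t(x|y)-\ln t'(x|y)|\le w(x):=n^{-4}(1+|x|^2)\qquad\text{for all }x,y .
\]
Put $\bar t=t'e^w$, so that $t\le\bar t\le te^{2w}$.

\paragraph{Step 2: A uniform deviation inequality.}
Since $|\upsilon_0(y)|^2\le CD$ and $\Sigma_0\preceq2I$, we have $\int s_0(e^w-1)^2\,dx\le CD^2n^{-8}\le n^{-2}$. For each $y$, the Cauchy--Schwarz inequality then gives
\[
\int\sqrt{s_0\bar t}\le\int\sqrt{s_0t}+\int\sqrt{s_0t}\,(e^w-1)\le1-\tfrac12\hel\big(s_0(\cdot|y),t(\cdot|y)\big)+\frac1n .
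\]
Let $\Pi(t')=\prod_i\sqrt{\bar t(X_i|Y_i)/s_0(X_i|Y_i)}$. By independence, $\E\,\Pi(t')\le\exp(1-n\,\thel(s_0,t)/2)$ for every $t$ represented by $t'$.

By Markov's inequality and \eqref{eq:kraft}, with probability at least $1-1/n$ we have $\Pi(t')\le|\mathcal R_\bfm|e^{\xi_\bfm}\E\,\Pi(t')$ for all $\bfm\in\cM$ and $t'\in\mathcal R_\bfm$. On this event, for some constant $\kappa_1\ge1$,
\begin{equation}\label{eq:dev}
\sum_{i=1}^n\ln\frac{t(X_i|Y_i)}{s_0(X_i|Y_i)}\le-n\,\thel(s_0,t)+\kappa_1\dim(S_\bfm)\ln n\qquad\text{for all }\bfm\in\cM,\ t\in S_\bfm .
\end{equation}

\paragraph{Step 3: Comparison with the fixed model.}
Let $\chi_\circ=\sup_y\chi^2(s_0(\cdot|y),t^\circ(\cdot|y))$. The product $\prod_is_0(X_i|Y_i)/t^\circ(X_i|Y_i)$ has expectation at most $e^{n\chi_\circ}$. With probability at least $1-1/n$, its logarithm is therefore at most $n\chi_\circ+\ln n$. On the intersection of the two events, the definition of the PMLE and \eqref{eq:dev} give
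\[
n\,\thel(s_0,\widehat s)+(\ell-\kappa_1\ln n)\dim(S_{\widehat\bfm})\le n\chi_\circ+\ln n+A_{\mathrm{pen}}\,\ell\dim(S_{\bfm^\circ})+2 .
\]
The lemma follows with $\kappa_0=2\kappa_1$. \qed

\end{document}
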